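\documentclass[a4paper,oneside,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\psure}{\mathrm{PSURE}}
\newcommand{\xP}{\hat x_{\psure}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Risk Estimators for Non-Quadratic Regularization of Ill-Posed Problems - Stability and a Universal Law for the Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
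\maketitle

\begin{abstract}
This paper asks whether minimizing Stein's unbiased estimate of the prediction risk (PSURE) over a logarithmic grid stabilizes an ill-posed problem when the penalty is a power of an arbitrary norm, as in sparsity or total variation regularization. Earlier guarantees for the reconstruction concern linear methods and rest on the singular value decomposition. We first prove that, for every operator and every such penalty, the fit and its Jacobian are close to a fixed orthogonal projection, with an error controlled by the size of the penalty term. This yields dimension-free exponential bounds for the distribution of the selected parameter. In particular, total variation regularization tuned by PSURE attains the minimax rate for finitely smoothing operators. For severely ill-posed problems we determine the tail of the reconstruction error on the logarithmic scale. It depends on the operator and the penalty only through the Kolmogorov widths. If these decay like $e^{-ck}$, the mean squared error stays bounded under refinement of the discretization for $c<(1-\log 2)/4$ and diverges for $c>(1-\log 2)/4$, whatever the penalty. For one-dimensional Gaussian deblurring, stability fails even in probability. We show that a logarithmic bias in the risk estimator restores it.
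\end{abstract}

\section{Introduction}\label{sec:intro}

Unbiased risk estimation \cite{Stein} is a standard way to tune sparsity and total variation regularization \cite{Ramani,Deledalle}. Usually one minimizes an estimate of the risk in the data space, called PSURE by Lucka, Proksch, Brune, Bissantz, Burger, Dette and W\"ubbeling \cite{Lucka}. These authors simulated the distribution of the selected parameter. It was good in most runs, but occasionally so small that the reconstruction was useless. They saw similar behaviour for a quadratic and an $\ell_1$ penalty, judged unbiased risk estimation unreliable for ill-posed problems, and suggested that biased estimators might do better. Their theory covers the quadratic penalty and bounds the error of the risk estimate. It does not say how often the outliers occur.

More is known for linear methods. Kneip \cite{Kneip} controls the prediction error of the selected estimator. Bounds for the reconstruction error are due to Chernousova and Golubev \cite{CG14} for spectral cut-off and to Li and Werner \cite{LW} for ordered filters, under assumptions that exclude geometric decay of the singular values. Jahn and Kirilin \cite{JK} treat generalized cross-validation for spectral cut-off and expect it to fail for exponential decay. For non-linear methods there are results for thresholding \cite{DJ} and for Gaussian designs \cite{MM}. Bellec and Zhang \cite{BZ} bound the variance of the risk estimate and of the degrees of freedom, and prove oracle inequalities for the prediction error. A small prediction error, however, does not by itself prevent the reconstruction from exploding. The survey \cite[Remark 17]{VPF} lists the efficiency of the rule as an open problem, and we know of no stability result for it with a general non-quadratic penalty and an ill-posed operator.

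Our first aim is to provide such a result. We show that a non-linear variational method acts on the noise like a linear projection, up to an error that is often much smaller than the number of degrees of freedom (Theorem \ref{thm:structure}). From this we obtain exponential bounds for the selected parameter (Theorem \ref{thm:select}), stability, and optimal convergence rates.

Our second aim is to find out where stability ends. For severely ill-posed problems the outliers follow one law for all penalties (Theorem \ref{thm:law}). Its constant is the large deviation rate of the random walk behind the classical analysis of overfitting by Akaike's criterion \cite{Shibata,Woodroofe}. What is new is that this walk governs methods with no nested models and no spectral representation. Theorem \ref{thm:small} gives an exact criterion for stability as the noise level tends to zero, and Corollary \ref{cor:bias} shows that a small bias removes the instability.

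\paragraph{Formal Setting}
We observe
\begin{equation}\label{model}
y=Ax^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2\Id_m),
\end{equation}
with known $A\in\R^{m\times n}$ and $\sigma>0$. Let $\|\cdot\|$ be any norm on $\R^n$, let $p\ge1$ and $R(x)=\|x\|^p/p$, and put
\begin{equation}\label{varreg}
\hat x_\alpha(y)\in\argmin_{x\in\R^n}\ \tfrac12\|Ax-y\|_2^2+\alpha\,\sigma^{2-p}R(x).
\end{equation}
The factor $\sigma^{2-p}$ only fixes the unit of $\alpha$: it makes $\hat x_\alpha/\sigma$ the estimator for the data $y/\sigma$ at noise level one. The fit $A\hat x_\alpha$ and the norm $\|\hat x_\alpha\|$ are unique. The fit is Lipschitz in $y$, and we denote its Jacobian by $J_\alpha$. Then
\[
\psure(\alpha,y)=\|y-A\hat x_\alpha\|_2^2-m\sigma^2+2\sigma^2\df_\alpha,\qquad \df_\alpha=\tr J_\alpha,
\]
is unbiased for $\E\|A\hat x_\alpha-Ax^*\|_2^2$. We may assume that $A$ is onto, since the part of $y$ orthogonal to the range adds a constant to PSURE. Seminorms are reduced to norms in the same way, by projecting out the image of their kernel.

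As in the experiments of \cite{Lucka}, the parameter runs through a finite logarithmic grid
\[
\G=\{\amin,\ q\amin,\ q^2\amin,\ \dots,\ \alpha_{\max}\},\qquad q>1,\quad \amin\le1\le\alpha_{\max}.
\]
No constant below depends on $m$, $n$ or the number of grid points. For $\kappa\ge0$ let
\begin{equation}\label{rule}
\hat\alpha_\kappa\in\argmin_{\alpha\in\G}\ \psure(\alpha,y)+2\kappa\sigma^2\log_+(1/\alpha),
\end{equation}
with ties broken in any measurable way. The usual rule is $\kappa=0$, and we write $\xP=\hat x_{\hat\alpha_0}$.

Section \ref{sec:setup} introduces two measures of ill-posedness that are adapted to the penalty. Section \ref{sec:theory} contains the results and Section \ref{sec:concl} concludes.

\section{Measures of Ill-Posedness for Non-Quadratic Regularization}\label{sec:setup}

\subsection{The Noise Profile}

Apply \eqref{varreg} with $\sigma=1$ to pure noise $\xi\sim\mathcal N(0,\Id_m)$ and define
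\begin{equation}\label{profile}
\nu(\alpha)=\alpha\,\E R(\hat x_\alpha(\xi)),\qquad h(\alpha)=\int_\alpha^\infty\nu(a)\,\frac{da}{a}.
\end{equation}
Both functions can be simulated before any data are seen. For Tikhonov regularization with singular values $\gamma_i$,
\[
2h(\alpha)=\sum_i\frac{\gamma_i^2}{\gamma_i^2+\alpha}=\df_\alpha,\qquad
2\nu(\alpha)=\sum_i\frac{\alpha\gamma_i^2}{(\gamma_i^2+\alpha)^2}.
\]
Thus $2h(\alpha)$ counts the resolved modes, while $2\nu(\alpha)$ counts only those with $\gamma_i^2$ of the order of $\alpha$.

\subsection{Widths and a Substitute for the Singular System}

The Kolmogorov widths of the problem are
\[
d_k=\min_{\dim F<k}\ \max_{\|x\|\le1}\ \min_{z\in F}\|Ax-z\|_2,\qquad k=1,\dots,m,
\]
where $F$ runs through linear subspaces. For the Euclidean norm they are the singular values. The following lemma is a weighted version of the determinant maximization of Kiefer and Wolfowitz \cite{KW}. Its point is that the loss depends on the index and not on the dimension.

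\begin{Lemma}\label{lem:svd}
For every surjective $A$ and every norm there are an orthonormal basis $(e_i)$ of $\R^m$, numbers $\tilde\gamma_1\ge\dots\ge\tilde\gamma_m>0$ and vectors $v_i$ such that for all $x$
\[
Av_i=\tilde\gamma_ie_i,\qquad\|v_i\|\le1,\qquad|\ip{Ax}{e_i}|\le2i\,\tilde\gamma_i\|x\|.
\]
Moreover, $\tilde\gamma_k\le d_k\le2\max_{i\ge k}i\tilde\gamma_i$.
\end{Lemma}

\subsection{Illustrative Examples}\label{subsec:ex}

Let the unknown lie in the span $X_m$ of the first $m$ real Fourier modes on the unit torus $\mathbb T^d$, ordered by the modulus of the frequency. We identify $X_m$ with $\R^m$ through the $L^2$ inner product.

\paragraph{Finitely Smoothing Operators}
Let $s,a>0$ with $s+a>d/2$, and suppose that uniformly in $m$
\begin{equation}\label{mild}
\|Ax\|_2\asymp\|x\|_{H^{-a}},\qquad \|x\|_{B^s_{1,\infty}}\lesssim\|x\|\lesssim\|x\|_{H^s}.
\end{equation}
The norm of $BV$ satisfies the second condition with $s=1$. For total variation regularization of images ($d=2$), every order $a>0$ is therefore allowed.

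\paragraph{Gaussian Deblurring}
Let $A$ be the periodic convolution with a Gaussian of standard deviation $w$, whose Fourier multiplier is $\exp(-2\pi^2w^2|k|^2)$. Let $\|\cdot\|$ be any norm with $\|x\|_{H^{-t}}\lesssim\|x\|\lesssim\|x\|_{H^t}$ for some $t$. This includes all $L^r$, $BV$ and Besov norms. The image of the unit ball then lies between two ellipsoids whose semi-axes differ from the singular values by polynomial factors. Counting lattice points gives
\begin{equation}\label{gauss}
\log(1/d_k)\sim c\,k^{2/d},\qquad\text{with } c=2\pi w^2\text{ if } d=2 .
\end{equation}

\section{Properties of the Parameter Choice Rule}\label{sec:theory}

The proofs are collected in Appendix \ref{sec:proofs}.

\subsection{Degrees of Freedom}

The first result needs no assumption on the operator or the norm. We write $P_E$ for the orthogonal projection onto $E$ and $\|\cdot\|_F$ for the Frobenius norm.

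\begin{Theorem}\label{thm:structure}
Let $\alpha>0$ and $V_\alpha=1+\nu(\alpha/4)+\alpha\|x^*/\sigma\|^p$. There is a non-random subspace $E\subset\R^m$ with $|\dim E-2h(\alpha)|\le CV_\alpha$ such that for every $t\ge1$, with probability at least $1-5e^{-t}$,
\[
\sigma^{-2}\|A\hat x_\alpha-Ax^*-P_E\varepsilon\|_2^2+\|J_\alpha-P_E\|_F^2+|\df_\alpha-\dim E|\le C(V_\alpha+t).
\]
The constant $C$ depends only on $p$.
\end{Theorem}

\begin{Remark}
The variance bounds of \cite{BZ} for the size of the LASSO model grow with its expected size or with $m$. Theorem \ref{thm:structure} involves $\nu$ instead. Under Assumption \ref{ass:geo} below, $V_\alpha$ is bounded for $\alpha\le\|x^*/\sigma\|^{-p}$. Then $\df_\alpha$ has bounded fluctuations, however large it is.
\end{Remark}

\subsection{Stability}

We need to exclude that $\nu$ increases abruptly as $\alpha$ decreases.

\begin{Assumption}\label{ass:reg}
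There are $D\ge1$ and $\theta\ge0$ with $(p-1)\theta<1$ such that
\[
1+\nu(ta)\le D\,t^{-\theta}\,(1+\nu(a))\qquad\text{for }\amin\le a\le1,\quad0<t\le1 .
\]
\end{Assumption}

For $p=1$ this is a doubling condition. For $p>1$ the inequality always holds with $D=1$ and $\theta=1/(p-1)$, see \eqref{mono}, so only the extremal growth is excluded. For Tikhonov regularization with $\gamma_i\asymp i^{-a}$, the assumption holds in the Hilbert--Schmidt range $a>1/2$ if $\amin\asymp\gamma_m^2$.

\begin{Theorem}\label{thm:select}
Let Assumption \ref{ass:reg} hold and let $\kappa\ge0$. There are constants $B,C\ge1$ and $c>0$, depending only on $p,D,\theta$, with the following property. If $\alpha,\beta\in\G$ satisfy $C\alpha\le\beta\le1$ and $B\beta\|x^*/\sigma\|^p\le1+\nu(\beta)$, then
\[
\Prob(\hat\alpha_\kappa=\alpha)\le C\exp\Bigl(-c\int_\alpha^\beta\bigl(\nu(a)+\kappa\bigr)\frac{da}{a}\Bigr).
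\]
\end{Theorem}

For $\kappa=0$ the integral is half the number of additional modes resolved at $\alpha$. To pass from the parameter to the reconstruction, call $\beta\in\G\cap(0,1]$ \emph{balanced} for a radius $\rho$ if
\begin{equation}\label{balanced}
B\le\frac{1+\nu(\beta)}{\beta\,(\rho/\sigma)^p}\le BDq^{1+\theta}.
\end{equation}
The quotient decreases in $\beta$ and changes by a factor of at most $Dq^{1+\theta}$ between neighbouring grid points. Hence a balanced parameter exists as soon as the quotient crosses the level $B$ on the grid. It is used only in the analysis; the rule \eqref{rule} does not know $\rho$.

\begin{Corollary}\label{cor:stable}
Let Assumption \ref{ass:reg} hold, let $\|x^*\|\le\rho$ and let $\beta$ be balanced. Suppose that
\begin{equation}\label{nogap}
\nu+\kappa\ge\nu_0>0\quad\text{on }[\amin,\beta].
\end{equation}
Then for all $K\ge1$, with probability at least $1-CK^{-c\nu_0}$,
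\[
\|\hat x_{\hat\alpha_\kappa}\|\le K\rho\qquad\text{and}\qquad
\|A\hat x_{\hat\alpha_\kappa}-Ax^*\|_2^2\le K\sigma^2\bigl(1+h(\beta)+\nu(\beta)+\kappa\log(1/\beta)\bigr).
\]
Here $c>0$ depends only on $p,D,\theta$, and $C$ in addition on $q$ and $\nu_0$.
\end{Corollary}

Any conditional stability estimate for $A$ turns these two bounds into a convergence rate. We carry this out for the first example of Section \ref{subsec:ex}.

\begin{Corollary}\label{cor:tv}
Assume \eqref{mild}, put $b=2d/(2s+2a+d)$, and let $\amin\asymp m^{1-p/b}$. Fix $\kappa\ge0$. Then for all sufficiently small $\sigma$ and all $m\ge C\sigma^{-b}$,
\[
\sup_{\|x^*\|\le1}\Bigl(\E\|\hat x_{\hat\alpha_\kappa}-x^*\|_{L^1}^2\Bigr)^{1/2}\le C\,\sigma^{\frac{2s}{2s+2a+d}},
\]
with $C$ independent of $m$ and $\sigma$.
\end{Corollary}

For $s=1$ this is the minimax rate for functions of bounded variation in the white noise model \cite{dAM}. It is thus attained by ordinary total variation regularization with the unmodified PSURE choice. The lower end of the grid is where a fixed fraction of all $m$ modes is resolved. It tends to zero with the discretization, independently of $\sigma$.

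\subsection{The Law of the Outliers}

We turn to severely ill-posed problems and to the rule with $\kappa=0$. Consider a family of problems indexed by $m\to\infty$, with fixed $p$ and $q$. The operator and the norm may depend on $m$ in any way. Throughout,
\[
I=\frac{1-\log2}{2}=0.1534\ldots
\]

\begin{Assumption}\label{ass:width}
We have $d_1=1$ and $\amin\le d_m^p$. There are $c,\mu>0$ and a sequence $\eta_k\to0$, all independent of $m$, such that $|\log d_k+ck^\mu|\le\eta_kk^\mu$ for $k\le m$.
\end{Assumption}

\begin{Theorem}\label{thm:law}
Let Assumption \ref{ass:width} hold and fix $\sigma,\rho>0$. Put $j_K=(c^{-1}\log K)^{1/\mu}$. Then, as $K\to\infty$,
\[
\Prob\bigl(\|\xP-x^*\|>K\bigr)=\exp\bigl(-(I+o(1))\,j_K\bigr),
\]
uniformly in $\|x^*\|\le\rho$ and $m\ge3j_K$. The upper bound holds uniformly in all $m$. Consequently, for $r>0$ and $m\to\infty$, the moment $\E\|\xP-x^*\|^r$
\begin{itemize}
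\item[(i)] stays bounded if $\mu<1$, or if $\mu=1$ and $r<I/c$;
\item[(ii)] tends to infinity if $\mu>1$, or if $\mu=1$ and $r>I/c$.
\end{itemize}
\end{Theorem}

No relation between the penalty and the singular vectors of $A$ is assumed. In particular, sparsity of $x^*$ does not reduce the exponential rate of the outliers.

\begin{Remark}
After normalization, \eqref{gauss} shows that Gaussian deblurring has $\mu=2/d$. In one dimension no moment of the error stays bounded, and in three dimensions all do. Images are the critical case. There the error has a power tail with index $I/(2\pi w^2)$. The second moment stays bounded for $w<w_*$ and diverges for $w>w_*$, where
\[
w_*=\sqrt{(1-\log2)/(8\pi)}=0.110\ldots
\]
is measured relative to the side length of the image. The threshold is the same for Tikhonov, $L^1$ and total variation regularization.
\end{Remark}

\subsection{Small Noise and a Biased Risk Estimator}

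At a fixed noise level, large outliers are always rare. This may change as $\sigma\to0$. To decide when it does, we need a singular system that is accurate up to constants.

\begin{Assumption}\label{ass:geo}
There are $C_0$, $l_0$ and $1=\gamma_1\ge\gamma_2\ge\dots>0$ with $\gamma_{i+l_0}\le\gamma_i/2$ such that the following holds. For every $m$ we have $\amin\le\gamma_m^p$, and there are an orthonormal basis $(e_i)$ of $\R^m$ and vectors $v_i$ with
\[
Av_i=\gamma_ie_i,\qquad\|v_i\|\le C_0,\qquad|\ip{Ax}{e_i}|\le C_0\gamma_i\|x\|\quad\text{for all }x.
\]
\end{Assumption}

For convolution on the circle with a Poisson or Gaussian kernel, the Fourier basis has these properties. For an $L^r$ norm, $\gamma_i$ is the $i$-th singular value. For the $BV$ norm it is the singular value divided by $i$. We measure stability by
\[
\mathcal T(K)=\sup_m\ \sup_{\sigma\le1}\ \sup_{\|x^*\|\le1}\Prob\bigl(\|\xP\|>K\bigr).
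\]

\begin{Theorem}\label{thm:small}
Under Assumption \ref{ass:geo}, $\mathcal T(K)\to0$ as $K\to\infty$ if and only if $\sup_i\gamma_i/\gamma_{i+1}<\infty$. In this case
\[
\mathcal T(K)=K^{-I/c^*+o(1)},\qquad c^*=\lim_{j\to\infty}\frac1j\sup_k\log\frac{\gamma_k}{\gamma_{k+j}} .
\]
\end{Theorem}

For the Gaussian kernel on the circle, PSURE therefore produces arbitrarily large reconstructions of bounded signals with a probability that does not tend to zero. Assumption \ref{ass:reg} holds in this example, so condition \eqref{nogap} cannot be dropped from Corollary \ref{cor:stable}. On the other hand, \eqref{nogap} is automatic if $\kappa>0$.

\begin{Corollary}\label{cor:bias}
Assumption \ref{ass:geo} implies Assumption \ref{ass:reg} with $\theta=0$, uniformly in $m$. There is $c>0$ such that the following holds for every $\kappa>0$. If $\|x^*\|\le\rho$ and $\gamma_m/c\le\sigma/\rho\le c$, then for all $K\ge1$, with probability at least $1-C_\kappa K^{-c\kappa}$,
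\[
\|\hat x_{\hat\alpha_\kappa}\|\le K\rho\qquad\text{and}\qquad\|A\hat x_{\hat\alpha_\kappa}-Ax^*\|_2^2\le K\sigma^2\log(\rho/\sigma).
\]
\end{Corollary}

Every positive $\kappa$ thus restores stability, and a large $\kappa$ bounds any prescribed moment. By Corollary \ref{cor:tv}, the bias does not affect the rate for finitely smoothing operators. For linear methods, other stabilizing corrections are known, such as the risk hull method \cite{CG06} and robust cross-validation \cite{Lukas}. The correction in \eqref{rule} requires no spectral information.

\section{Conclusion}\label{sec:concl}

Whether PSURE is reliable depends on the degree of ill-posedness and not on the penalty being quadratic. For finitely smoothing operators it yields stable and rate-optimal reconstructions. For severely ill-posed problems it resolves $j$ superfluous modes with probability $e^{-(I+o(1))j}$, for every norm penalty. These events ruin the mean squared error once the amplification of the noise outweighs their rarity. This is in line with the similar outliers seen for $\ell_2$ and $\ell_1$ regularization in \cite{Lucka}, and Corollary \ref{cor:bias} supports the suggestion made there to give up unbiasedness.

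Several questions remain. We have treated logarithmic grids and not minimization over all $\alpha>0$. The boundary case $r=I/c$ in Theorem \ref{thm:law} is not decided, and we do not know the weakest form of Assumption \ref{ass:reg}. Our results also do not cover the risk estimator in the space of the unknown, which is called SURE in \cite{Lucka}.

\appendix

\section{Proofs}\label{sec:proofs}

By scaling we take $\sigma=1$ unless stated otherwise. We write $\xi$ for the noise and $|\cdot|$ for the Euclidean norm. Constants $C$ may change from line to line.

\subsection{Preliminaries}

Put $u_\alpha=A\hat x_\alpha-Ax^*$, $r_\alpha=y-A\hat x_\alpha=\xi-u_\alpha$ and
\[
H(\alpha)=\max_x\Bigl\{\ip{\xi}{Ax}-\tfrac12|Ax|^2-\alpha R(x^*+x)\Bigr\}=\tfrac12|\xi|^2-\tfrac12|r_\alpha|^2-\alpha R(\hat x_\alpha).
\]
Let $H_0$ be this function for $x^*=0$. Studying least squares through such value functions and Gaussian concentration follows \cite{Chatterjee,vdGW}.

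A map $f$ is \emph{firmly nonexpansive} if $\ip{f(z)-f(z')}{z-z'}\ge|f(z)-f(z')|^2$ for all $z,z'$. The fit is the proximal map of $z\mapsto\alpha\min\{R(x):Ax=z\}$. Hence $u_\alpha=\nabla_\xi H(\alpha)$ is firmly nonexpansive, and almost everywhere $J_\alpha$ is symmetric with $0\le J_\alpha\le\Id$. With $\lambda_\alpha=\alpha\|\hat x_\alpha\|^{p-1}$ and $0^0=1$, the optimality condition gives
\begin{equation}\label{kkt}
\ip{r_\alpha}{A\hat x_\alpha}=\alpha\|\hat x_\alpha\|^p,\qquad|\ip{r_\alpha}{Ax}|\le\lambda_\alpha\|x\|\quad\text{for all }x .
\end{equation}
The objective is strongly convex in $Ax$. Inserting $\hat x_b$ into the problem with parameter $a$ therefore yields
\begin{equation}\label{basic}
H(a)-H(b)\ge(b-a)R(\hat x_b)+\tfrac12|u_a-u_b|^2\qquad\text{for all }a,b>0 .
\end{equation}
So $-R(\hat x_\alpha)$ is a subgradient of the convex function $H$, and $\|\hat x_\alpha\|$ is non-increasing in $\alpha$. Since $H_0(\infty)=0$, we get $\E H_0=h$. For $a<b$, \eqref{basic} and $R(\hat x_a)\ge R(\hat x_b)$ also give
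\begin{equation}\label{resid}
|u_a-u_b|^2\le|r_b|^2-|r_a|^2 .
\end{equation}
By \eqref{kkt}, $|u_a-u_b|^2\le(\lambda_b-\lambda_a)(\|\hat x_a\|-\|\hat x_b\|)$. It follows that $\lambda_\alpha$ is non-decreasing (if the two norms are equal, this is clear from the definition). Taking expectations,
\begin{equation}\label{mono}
\nu(a)/a\ \text{ is non-increasing},\qquad a^{1/(p-1)}\nu(a)\ \text{ is non-decreasing if }p>1 .
\end{equation}
In particular $h(a)-h(b)\le(b/a-1)\nu(a)$ for $a<b$. The inequality $\|x+x'\|^p\le(1+\eta)\|x\|^p+C_\eta\|x'\|^p$ shows that for $0<\eta\le1$
\begin{equation}\label{compare}
h\bigl((1+\eta)\alpha\bigr)-C_\eta\alpha\|x^*\|^p\le\E H(\alpha)\le h\bigl(\alpha/(1+\eta)\bigr)+C_\eta\alpha\|x^*\|^p .
\end{equation}

A $1$-Lipschitz function $\psi$ of $\xi$ has variance at most one and satisfies $\Prob(|\psi-\E\psi|>\sqrt{2t})\le2e^{-t}$. Let $G=H(a)-H(b)$ with $a<b$, or $G=H_0(a)$. By \eqref{basic}, $|\nabla G|^2\le2G$, so $\sqrt{2G}$ is $1$-Lipschitz. Hence for $t\ge1$
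\begin{equation}\label{conc}
\Prob\bigl(|G-\E G|>C(\sqrt{t\,\E G}+t)\bigr)\le2e^{-t}.
\end{equation}

Divergences are discontinuous in general and need a different tool. Parts (a) and (b) of the next lemma are consequences of the Gaussian change of variables formula, cf.\ \cite{UZ}. Part (c) uses the Wills functional of a box, cf.\ \cite{Vitale}.

\begin{Lemma}\label{lem:cov}
Let $f$ be firmly nonexpansive, and let $w$ be $1$-Lipschitz with symmetric Jacobian.
\begin{itemize}
\item[(a)] With probability at least $1-e^{-t}$, $\ (\log2)\dv f\le\ip{\xi}{f}+\frac12|f|^2+t$.
\item[(b)] For $0<\lambda\le\frac12$, with probability at least $1-e^{-t}$,
\[
\ip{\xi}{w}-\dv w\le\lambda\bigl(\tfrac12|w|^2+\|\nabla w\|_F^2\bigr)+t/\lambda .
\]
\item[(c)] Let $\zeta$ have independent centered Gaussian coordinates with variances at least one, and let $Q=\prod_i[-q_i,q_i]$. Then for $\lambda>0$
\[
\E\bigl[(1+\lambda)^{\dv f(\zeta)}\mathbf 1\{f(\zeta)\in Q\}\bigr]\le\prod_i(1+\lambda q_i).
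\]
\end{itemize}
\end{Lemma}

\begin{proof}
If $z\mapsto z+F(z)$ is Lipschitz and injective, the area formula gives
\[
\int|\det(\Id+\nabla F(z))|\,\psi(z+F(z))\,dz\le\int\psi\qquad\text{for }\psi\ge0 .
\]
This applies to $F=\lambda f$ for $\lambda>0$ and to $F=-\lambda w$ for $\lambda\le\frac12$.

Every complex eigenvalue $z$ of $\nabla f$ satisfies $|z|^2\le\operatorname{Re}z\le1$. Hence $|1+\lambda z|\ge(1+\lambda)^{\operatorname{Re}z}$ and $|\det(\Id+\lambda\nabla f)|\ge(1+\lambda)^{\dv f}$. From $\log(1-z)\ge-z-z^2$ for real $|z|\le\frac12$ we get $\log\det(\Id-\lambda\nabla w)\ge-\lambda\dv w-\lambda^2\|\nabla w\|_F^2$.

For (a) and (b), let $\psi$ be the standard Gaussian density and use Markov's inequality. For (c), let $\varphi$ be the density of $\zeta$ and $\psi(z)=\sup_{v\in\lambda Q}\varphi(z-v)$. Then $\psi(z+\lambda f(z))\ge\varphi(z)$ whenever $f(z)\in Q$, and $\int\psi\le\prod_i(1+2\lambda q_i/\sqrt{2\pi})$.
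\end{proof}

\subsection{Degrees of Freedom and Stability}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
We drop the index $\alpha$ where possible. Let $Z_\alpha=\alpha(\|\hat x_\alpha\|+\|x^*\|)^p$. By \eqref{basic}, $\frac\alpha2R(\hat x_\alpha)\le H(\alpha/2)-H(\alpha)$. By \eqref{compare} and \eqref{mono}, the mean of the right hand side is at most $h(\alpha/4)-h(2\alpha)+C\alpha\|x^*\|^p\le CV$. With \eqref{conc} we obtain
\begin{equation}\label{Z}
\E Z_\alpha\le CV_\alpha,\qquad\Prob\bigl(Z_\alpha>C(V_\alpha+t)\bigr)\le2e^{-t}.
\end{equation}
By \eqref{kkt}, $|\ip ru|\le Z$. Let a prime denote an independent copy. Since $\E r=-\E u$,
\[
|\E u|^2=-\E\ip{r'}{u}\le\E\bigl[Z'^{\,1-1/p}Z^{1/p}\bigr]\le\E Z .
\]

\emph{Step 1: the mean Jacobian is almost a projection.} Put $\bar J=\E J$ and $\tau=\tr(\bar J-\bar J^2)$. By Gaussian integration by parts, $u=\E u+\bar J\xi+g$, where $g$ is orthogonal to all polynomials of degree at most one. For such $g$, expansion in Hermite polynomials improves the Poincar\'e inequality by a factor two, a fact also exploited in \cite{CFM}. As $J^2\le J$,
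\[
\E|g|^2\le\tfrac12\E\|J-\bar J\|_F^2=\tfrac12(\E\tr J^2-\tr\bar J^2)\le\tau/2 .
\]
Since $\E\ip\xi u=\tr\bar J$, it follows that
\[
\E\ip ru=\tr\bar J-\E|u|^2=\tau-|\E u|^2-\E|g|^2\ge\tau/2-|\E u|^2 .
\]
Thus $\tau\le4\,\E Z$.

\emph{Step 2: the deviation from the projection.} Let $E$ be spanned by the eigenvectors of $\bar J$ with eigenvalues larger than $\frac12$, and define
\[
f=P_Er+P_{E^\perp}u .
\]
This is the resolvent of Spingarn's partial inverse \cite{Spingarn}. We have $\xi-f=P_Eu+P_{E^\perp}r$, and so
\begin{equation}\label{partial}
\ip{\xi}{f}=|f|^2+\ip ru .
\end{equation}
The same identity holds for increments between two values of $\xi$, and then the last term is non-negative. Hence $f$ is firmly nonexpansive. Its divergence $\dv f=\tr P_E(\Id-J)+\tr P_{E^\perp}J$ is a sum of two non-negative terms. Using $J^2\le J$ again,
\begin{equation}\label{fcontrols}
|u-P_E\xi|=|f|,\qquad|\df-\dim E|\le\dv f,\qquad\|J-P_E\|_F^2\le\dv f .
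\end{equation}
These facts hold for any subspace. For our choice of $E$, let $\pi_i$ be the eigenvalues of $\bar J$. Then $\E\dv f=\sum_i\min(\pi_i,1-\pi_i)\le2\tau\le8\,\E Z$. Integration by parts in \eqref{partial} gives
\begin{equation}\label{Ef}
\E|u-P_E\xi|^2=\E|f|^2\le9\,\E Z\le CV .
\end{equation}
As $|f|$ is $1$-Lipschitz, $|f|^2\le C(V+t)$ with probability at least $1-2e^{-t}$. By Lemma \ref{lem:cov}(a) and \eqref{partial}, $(\log2)\dv f\le\frac32|f|^2+Z+t$ with probability at least $1-e^{-t}$. Together with \eqref{Z} and \eqref{fcontrols}, this proves the tail bound.

Finally, $|\dim E-\E\,\df|\le8\,\E Z$, and
\[
\E\,\df=\E\ip\xi u=2\,\E H(\alpha)+2\alpha\,\E R(\hat x_\alpha)-\E\ip ru .
\]
By \eqref{Z} and \eqref{compare}, the right hand side differs from $2h(\alpha)$ by at most $CV$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}]
Put $\Delta_0=h(\alpha)-h(\beta)$ and $\Delta=\Delta_0+\kappa\log(\beta/\alpha)$. Let $\epsilon\le\frac12$ be a small constant, to be fixed at the end, and let $t=\epsilon^4\Delta$. We may assume $t\ge1$, since otherwise the claim is trivial. The constants $C$ in this proof do not depend on $\epsilon$, whereas $B$ does. With $w=u_\alpha-u_\beta$,
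\begin{equation}\label{diff}
\tfrac12\bigl(\psure(\alpha,y)-\psure(\beta,y)\bigr)=\tfrac12\bigl(|u_\alpha|^2-|u_\beta|^2\bigr)-\bigl(\ip\xi w-\dv w\bigr).
\end{equation}

\emph{Step 1: the profile.} Since $(p-1)\theta<1$, there is $M\ge2$ with
\[
c_1:=\int_1^M\max\bigl(s^{-1/(p-1)},D^{-1}s^{-\theta}\bigr)\frac{ds}s>p-1,
\]
where the first entry of the maximum is omitted for $p=1$. Let $\beta\ge M\alpha$. Bounding $\nu(s\alpha)$ from below by \eqref{mono} and by Assumption \ref{ass:reg}, we get $\Delta_0\ge c_1\nu(\alpha)-\log M$. Integrating over $[\beta/2,\beta]$ and using \eqref{mono} gives $\Delta_0\ge\nu(\beta)/2$. With $c_0=1-(p-1)/c_1\in(0,1]$ we conclude that
\begin{equation}\label{drift}
\nu(\alpha)+\nu(\beta)+V_\alpha+V_\beta\le C\Delta,\qquad\Delta_0-(p-1)\nu(\alpha)\ge c_0\Delta_0-C .
\end{equation}
Moreover, $\beta\|x^*\|^p\le C\Delta/B$.

\emph{Step 2: the losses.} Apply \eqref{compare} with $\eta=\epsilon^2$ and choose $B=B(\epsilon)$ large. Then $|\E H(a)-h(a)|\le C\epsilon^2\Delta$ for $a\in\{(1-\epsilon)\alpha,\alpha,\beta\}$. By \eqref{conc}, outside an event of probability $4e^{-t}$,
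\[
|H(\alpha)-H(\beta)-\Delta_0|\le C\epsilon^2\Delta,\qquad
H((1-\epsilon)\alpha)-H(\alpha)\le\frac{\epsilon}{1-\epsilon}\,\nu((1-\epsilon)\alpha)+C\epsilon^2\Delta .
\]
For $p>1$, the second bound together with \eqref{basic} and \eqref{mono} gives $\alpha R(\hat x_\alpha)\le\nu(\alpha)+C\epsilon\Delta$. From the definition of $H$ and \eqref{kkt},
\[
\tfrac12|u_a|^2=H(a)-(p-1)\,aR(\hat x_a)+\ip{r_a}{Ax^*}.
\]
For $a\in\{\alpha,\beta\}$, the last term is bounded in modulus by $Z_a^{1-1/p}(a\|x^*\|^p)^{1/p}$. By \eqref{Z}, this is at most $CB^{-1/p}\Delta\le\epsilon\Delta$ outside an event of probability $4e^{-t}$. With \eqref{drift} we obtain
\begin{equation}\label{loss}
\tfrac12\bigl(|u_\alpha|^2-|u_\beta|^2\bigr)\ge c_0\Delta_0-C\epsilon\Delta .
\end{equation}

\emph{Step 3: the error of the risk estimate.} By \eqref{basic}, $|w|^2\le2(H(\alpha)-H(\beta))$. So $|w|^2\le C\Delta$ on the event of Step 2, and $\E|w|^2\le C\Delta$. Let $E_\alpha$ and $E_\beta$ be the subspaces from Theorem \ref{thm:structure}. By \eqref{Ef},
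\[
\|P_{E_\alpha}-P_{E_\beta}\|_F^2=\E|P_{E_\alpha}\xi-P_{E_\beta}\xi|^2\le C(V_\alpha+V_\beta+\E|w|^2)\le C\Delta .
\]
Theorem \ref{thm:structure} now gives $\|\nabla w\|_F^2=\|J_\alpha-J_\beta\|_F^2\le C\Delta$ outside an event of probability $10e^{-t}$. The matrix $\nabla w$ is symmetric with eigenvalues in $[-1,1]$. By Lemma \ref{lem:cov}(b) with $\lambda=\epsilon$, we have $\ip\xi w-\dv w\le C\epsilon\Delta$ outside a further event of probability $e^{-t}$.

Insert this and \eqref{loss} into \eqref{diff}. With probability at least $1-19e^{-t}$, the criterion in \eqref{rule} at $\alpha$ exceeds its value at $\beta$ by at least $2(c_0-C\epsilon)\Delta$. This is positive for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stable}]
Let $M$ be larger than the constant $C$ of Theorem \ref{thm:select}, and put $a=\beta/M$ and $\hat\alpha=\hat\alpha_\kappa$. Summing the bound of the theorem over the grid gives $\Prob(\hat\alpha<a)\le CM^{-c\nu_0}$.

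By Assumption \ref{ass:reg} and \eqref{balanced}, $V_a\le CM^\theta(1+\nu(\beta))$. We apply \eqref{Z} at $a$, Theorem \ref{thm:structure} at $\beta$, and Gaussian concentration for $|P_{E_\beta}\xi|$, all with $t=M$. With probability at least $1-Ce^{-M}$,
\[
\beta\|\hat x_a\|^p\le CM^{2+\theta}(1+\nu(\beta)),\qquad\df_\beta+|u_\beta|^2\le C\bigl(h(\beta)+\nu(\beta)+M\bigr).
\]
Assume this and $\hat\alpha\ge a$. By \eqref{balanced}, $\|\hat x_{\hat\alpha}\|^p\le\|\hat x_a\|^p\le CM^{2+\theta}\rho^p$. If $\hat\alpha\le\beta$, two applications of \eqref{basic} give
\[
|u_{\hat\alpha}-u_\beta|^2\le2\bigl(H(\hat\alpha)-H(\beta)\bigr)\le2\beta R(\hat x_a).
\]
If $\hat\alpha>\beta$, we use \eqref{resid}, the minimality of $\hat\alpha$ and $\df_{\hat\alpha}\ge0$ to get
\[
|u_{\hat\alpha}-u_\beta|^2\le|r_{\hat\alpha}|^2-|r_\beta|^2\le2\df_\beta+2\kappa\log(1/\beta).
\]
The claim follows with $K=CM^{2+\theta}$. For bounded $K$ it is trivial.
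\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tv}]
Put $\theta=b/(p-b)$. Since $b<1$, we have $(p-1)\theta<1$, and $\amin\asymp m^{-1/\theta}$. We first show that $h(\alpha)$ is of order $\alpha^{-\theta}$.

For $s+a>d/2$, the unit ball of $B^s_{1,\infty}$ can be covered by $\exp(C\delta^{-d/(s+a)})$ balls of radius $\delta$ in $H^{-a}$ \cite[Section 3.3]{ET}. Let $\vartheta=1-d/(2s+2a)$. By Dudley's entropy bound and Markov's inequality, for each $\tau>0$ we have, with probability at least $\frac12$,
\[
\sup\{\ip{\xi}{Ax}:\|x\|\le1,\ |Ax|\le\tau\}\le W:=C\tau^\vartheta .
\]
On this event $\ip\xi{Ax}\le W(\|x\|+|Ax|/\tau)$ for all $x$. Choose $\tau$ such that $\alpha(W/\tau^2)^{p-1}=W$. Maximizing separately over $\|x\|$ and $|Ax|$ gives $H_0(\alpha)\le2W^2/\tau^2\le C\alpha^{-\theta}$. By \eqref{conc} with $t=2$, it follows that $h(\alpha)\le C\alpha^{-\theta}$ for $\alpha\le1$.

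For $k\le m$, let $x\in X_k$ be such that $Ax$ is the projection of $\xi$ onto $AX_k$. By \eqref{mild}, $\|x\|\le Ck^{(s+a)/d}|Ax|$. Hence $h(\alpha)\ge k/2-C\alpha k^{p/b}$. Taking for $k$ a small multiple of $\alpha^{-\theta}$ gives $h(\alpha)\ge c\alpha^{-\theta}$ for all sufficiently small $\alpha\ge\amin$.

By convexity of $h$, $(h(\alpha)-h(L\alpha))/L\le\nu(\alpha)\le2h(\alpha/2)$ for $L>1$. With $L$ a large constant, we find $\nu(\alpha)\le C\alpha^{-\theta}$ on $(0,1]$ and $1+\nu(\alpha)\asymp\alpha^{-\theta}$ on $[\amin,1]$. So Assumption \ref{ass:reg} holds.

Now let $\sigma$ be small and $m\ge C\sigma^{-b}$. Then a balanced $\beta\asymp\sigma^{p-b}$ exists for $\rho=1$, and \eqref{nogap} holds with any prescribed $\nu_0$. By Corollary \ref{cor:stable}, the error $x=\hat x_{\hat\alpha_\kappa}-x^*$ satisfies $\|x\|\le2K$ and $\|x\|_{H^{-a}}\le CK\sigma^{1-b/2}$ with probability at least $1-CK^{-3}$. A Littlewood--Paley decomposition gives
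\[
\|x\|_{L^1}\le C\sum_{j\ge0}\min\bigl(2^{ja}\|x\|_{H^{-a}},\,2^{-js}\|x\|_{B^s_{1,\infty}}\bigr)\le CK\sigma^{(1-b/2)s/(s+a)}.
\]
The exponent equals $2s/(2s+2a+d)$. Integration over $K$ completes the proof.
\end{proof}

\subsection{Severely Ill-Posed Problems}

\begin{proof}[Proof of Lemma \ref{lem:svd}]
Let $T=\{Ax:\|x\|\le1\}$, and let $\mathcal C$ be the convex hull of $\{zz^\top:z\in T\}$. This set is compact and contains a positive definite matrix. Put $c_i=i^{-2}$ for $i\le m$ and $c_{m+1}=0$. Let $\Sigma\in\mathcal C$ maximize
\[
\sum_ic_i\log\pi_i(\Sigma)=\sum_k(c_k-c_{k+1})\log\bigl(\pi_1(\Sigma)\cdots\pi_k(\Sigma)\bigr),
\]
where $\pi_1\ge\pi_2\ge\dots$ are the eigenvalues. Let $e_i$ be corresponding orthonormal eigenvectors and $\tilde\gamma_i^2=\pi_i(\Sigma)$.

For $\Sigma'\in\mathcal C$, let $\det_k\Sigma'$ be the leading $k\times k$ minor in the basis $(e_i)$. By interlacing, $\det_k\Sigma'\le\pi_1(\Sigma')\cdots\pi_k(\Sigma')$, with equality for $\Sigma'=\Sigma$. Hence $\Sigma$ also maximizes $\sum_k(c_k-c_{k+1})\log\det_k\Sigma'$, which is smooth near $\Sigma$. Its derivative in the direction $zz^\top-\Sigma$ is non-positive, that is,
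\[
\sum_i\frac{\ip{z}{e_i}^2}{i^2\tilde\gamma_i^2}\le\sum_ic_i\le2\qquad\text{for all }z\in T .
\]
This proves the bound on $\ip{Ax}{e_i}$ and the upper bound on $d_k$. Furthermore, $\ip{v}{\Sigma v}\le\max_{z\in T}\ip vz^2$ for all $v$. Comparing support functions, we see that $T$ contains the ellipsoid with semi-axes $\tilde\gamma_ie_i$. This yields the vectors $v_i$ and the bound $d_k\ge\tilde\gamma_k$.
\end{proof}

Theorems \ref{thm:law} and \ref{thm:small} both follow from one proposition, whose setting is as follows. Fix $b\ge1$ and put $L_0=4p(b+3)$ and $L=L_0+b+4$. Let $\epsilon>0$, let $k_0,j\ge1$ be integers, and define weights
\[
N_i=j+|i-k_0| .
\]
Let $\gamma_1\ge\gamma_2\ge\dots>0$ be an infinite sequence with $\amin\le\gamma_m^p$ and $\gamma_1^p\le\alpha_{\max}$. Suppose that there are an orthonormal basis $(e_i)$ and vectors $v_i$ such that
\begin{gather}
Av_i=\gamma_ie_i,\qquad\|v_i\|\le N_i^b,\qquad|\ip{Ax}{e_i}|\le N_i^b\gamma_i\|x\|\qquad(i\le m),\label{H1}\\
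\gamma_{i'}\le(N_iN_{i'})^{-2L}\gamma_i\qquad\text{whenever }i'-i\ge\epsilon\min(N_i,N_{i'}).\label{H2}
\end{gather}
Coordinates refer to $(e_i)$. Constants $C$ depend only on $p,q,b$. We assume that $\epsilon$ is small in terms of $p,q,b$ and that $j\ge j_0(\epsilon,p,q,b)$. Note that $\sum_iN_i^{-2}\le2/(j-1)$.

\begin{Proposition}\label{prop:over}
In this setting, let $F=\{\|\xP\|>1/\gamma_{k_0+j}\}$.
\begin{itemize}
\item[(i)] If $\|x^*\|\le1/\gamma_{k_0}$, then $\Prob(F)\le\exp(-(I-C\epsilon)j)$.
\item[(ii)] If $m\ge k_0+2j$, then $\Prob(F)\ge\exp(-(I+C\epsilon^{1/3})j)$ for some $x^*$ with $\|x^*\|\le1/\gamma_{k_0}$. For $k_0=1$ one can take $x^*=0$.
\end{itemize}
\end{Proposition}

The proof compares PSURE with a random walk. The comparison must fail with a probability much smaller than $e^{-Ij}$, and it must allow inflated noise. For $\alpha\in\G$ put
\[
g=\alpha^{1/p},\qquad k=k(\alpha)=\#\{i\le m:\gamma_i\ge g\},\qquad N=N_k,\qquad\ell=\lceil\epsilon N\rceil+1 .
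\]

\begin{Lemma}\label{lem:walk}
Let $y=Ax^*+\zeta$, where the $\zeta_i$ are independent centered Gaussians with variances in $[1,3]$. Put $S(\alpha)=|r_\alpha|^2-|\zeta|^2+2\df_\alpha$ and $\chi_k=\sum_{1\le i\le\min(k,m)}\zeta_i^2$. With probability at least $1-e^{-2j}$, we have $|\zeta_i|\le N_i$ for all $i$, and every $\alpha\in\G$ with $g\|x^*\|\le1$ satisfies
\begin{gather}
2k-\chi_{k+\ell}-C\ell\le S(\alpha)\le2k-\chi_{k-\ell}+C\ell,\label{walk}\\
\|\hat x_\alpha\|\le N^L/g,\qquad|\ip{r_\alpha}{e_i}|\le1\quad\text{for }i\le k-\ell .\label{size}
\end{gather}
\end{Lemma}

\begin{proof}
The event $\Omega=\{|\zeta_i|\le N_i\text{ for all }i\}$ fails with probability at most $\sum_i2e^{-N_i^2/6}\le\frac12e^{-2j}$. Fix $\alpha$ and write $r_i,u_i$ for the coordinates of $r_\alpha,u_\alpha$. Put $w_i=\min(\gamma_i/g,g/\gamma_i)$ and $\omega=\max_{i\le m}w_i\le1$. Call $\{k-\ell<i\le k+\ell\}$ the window. It has at most $2\ell\le N$ elements, on which $N_i\le2N$. Applying \eqref{H2} to the pairs $(i,k)$ and $(k+1,i)$ gives
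\begin{equation}\label{outside}
w_i\le\omega\,(NN_i)^{-L}\qquad\text{outside the window.}
\end{equation}

\emph{Step 1: the norm.} Let $z=\max(1,g\|\hat x_\alpha\|)$. By \eqref{kkt} and \eqref{H1},
\begin{equation}\label{coord}
|r_i|\le N_i^b\,z^{p-1}g/\gamma_i,\qquad|u_i|\le2N_i^b\,z\,\gamma_i/g .
\end{equation}
We claim that $\min(|r_i|,|u_i|)\le2N_i^bz^{p-1/4}w_i^{1/2}$. For $i\le k$ this follows from the first bound. For $i>k$ we estimate the minimum by $|r_i|^{1/4}|u_i|^{3/4}$ and use $(p+2)/4\le p-1/4$.

Since $r_i+u_i=\zeta_i$, we have $r_iu_i\le|\zeta_i|\min(|r_i|,|u_i|)$. If $z>1$, then \eqref{kkt} gives $z^p=\ip{r_\alpha}{A\hat x_\alpha}\le z^{p-1}+\sum_ir_iu_i$. Therefore, in all cases,
\begin{equation}\label{zbound}
z^{1/4}\le1+2\sum_iN_i^b\,|\zeta_i|\,w_i^{1/2}.
\end{equation}
On $\Omega$ the right hand side is at most $N^{b+3}$, by \eqref{outside}. Thus $z^p\le N^{L_0}$, which gives the first part of \eqref{size}.

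\emph{Step 2: the degrees of freedom.} Let $f_i=r_i$ for $i\le k$ and $f_i=u_i$ for $i>k$. As in the proof of Theorem \ref{thm:structure}, $f$ is a firmly nonexpansive function of $\zeta$, and $|\df_\alpha-k|\le\dv f$. On $\Omega$, \eqref{coord} gives $|f_i|\le2N_i^bN^{L_0}w_i$. Hence
\begin{equation}\label{box}
|f_i|\le\omega N^L\ \text{ in the window},\qquad|f_i|\le\omega N^{-1}N_i^{-3}\ \text{ outside it.}
\end{equation}
This contains the second part of \eqref{size}. Apply Lemma \ref{lem:cov}(c) to the box \eqref{box} with $\lambda=N/\omega$. The product there is at most $N^{(2L+4)\ell}$, so Markov's inequality gives
\[
\Prob\bigl(\Omega\cap\{\dv f>(2L+5)\ell\}\bigr)\le N^{(2L+4)\ell}(\omega/N)^{(2L+5)\ell}\le\omega\,N^{-\epsilon N}.
\]
The number $\omega$ equals $g/\gamma_k$ or $\gamma_{k+1}/g$. Its sum over all grid points with a given value of $k$ is therefore at most $2/(1-q^{-1/p})$. The union bound over $\G$ costs $C\sum_kN_k^{-\epsilon N_k}\le\frac12e^{-2j}$.

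\emph{Step 3: the residual.} On $\Omega$, \eqref{box} gives
\[
|r_\alpha|^2\ge\sum_{i>k+\ell}(\zeta_i-u_i)^2\ge|\zeta|^2-\chi_{k+\ell}-1 .
\]
For the converse, let $x'=x^*+\sum_{i\le k-\ell}\zeta_iv_i/\gamma_i$. By \eqref{outside}, $g\|x'\|\le1+\sum_{i\le k-\ell}N_i^{b+1}w_i\le2$. Comparing the objective at $\hat x_\alpha$ and $x'$ gives $|r_\alpha|^2\le|\zeta|^2-\chi_{k-\ell}+2^{p+1}$. With Step 2, this proves \eqref{walk}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:over}]
The parameter $\hat\alpha=\hat\alpha_0$ minimizes $S$ on $\G$.

(i) We work on the event of Lemma \ref{lem:walk}, with $\zeta=\xi$. Let $k_*=k_0+(1-3\epsilon)j$. By \eqref{H2},
\begin{equation}\label{margin}
\gamma_{k_0+j}\le(2jN_i)^{-2L}\gamma_i\qquad\text{for }i\le k_*+1 .
\end{equation}
Suppose first that $m\le k_*$. The vector $x'=x^*+\sum_{i\le m}\xi_iv_i/\gamma_i$ solves $Ax'=y$. So $\|\hat x_\alpha\|\le\|x'\|\le1/\gamma_{k_0+j}$ for all $\alpha$, by \eqref{margin}, and $F$ does not occur.

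Now let $m>k_*$, and pick $\beta\in\G$ with $\gamma_{k_0}^p/q<\beta\le\gamma_{k_0}^p$. By \eqref{H2}, $k_0\le k(\beta)\le k_0+\epsilon j$. Lemma \ref{lem:walk} applies to all $\alpha\le\beta$. If such an $\alpha$ has $k=k(\alpha)\le k_*$, then $\|\hat x_\alpha\|\le N_k^L/\gamma_{k+1}\le1/\gamma_{k_0+j}$ by \eqref{size} and \eqref{margin}. By monotonicity, the bound $\|\hat x_\alpha\|\le1/\gamma_{k_0+j}$ extends to $\alpha>\beta$.

On $F$ we thus have $\hat\alpha<\beta$ and $k(\hat\alpha)=k_0+l$ with $l>(1-3\epsilon)j$. Then $S(\hat\alpha)\le S(\beta)$ and \eqref{walk} imply
\[
\chi_{k_0+l+\lceil C\epsilon l\rceil}-\chi_{k_0-\lceil C\epsilon l\rceil}\ge(2-C\epsilon)\,l .
\]
Since $\E e^{\xi_i^2/4}=\sqrt2$, this has probability at most $2^{(1+C\epsilon)l/2}e^{-(2-C\epsilon)l/4}\le e^{-(I-C\epsilon)l}$. Summation over $l$ proves (i).

(ii) Put $\delta=\epsilon^{1/3}$, $\tau=2+\delta$ and
\[
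k_1=(k_0-\lceil\epsilon j\rceil)_+,\qquad k_2=k_0+j+3\lceil\delta j\rceil .
\]
For $\iota=1,2$, let $\mathbb Q_\iota$ be the law under which the $y_i$ are independent centered Gaussians, with variance $\tau$ for $i\le k_\iota$ and variance one otherwise.

\emph{Step 1: $F$ is typical under $\mathbb Q_2$.} With $\mathbb Q_2$-probability at least $\frac34$, the following three statements hold.
\begin{itemize}
\item The conclusions of Lemma \ref{lem:walk} hold with $x^*=0$ and $\zeta=y$.
\item $|\chi_{k_2}-\chi_{k_2-l}-\tau l|\le\epsilon(j+l)$ for all $0\le l\le k_2$. This follows from the strong law of large numbers.
\item $|y_i|\ge2$ for some $i$ with $\delta j/2<i-k_0-j\le\delta j$.
\end{itemize}
Pick $\beta\in\G$ with $\gamma_{k_2}^p/q<\beta\le\gamma_{k_2}^p$. By \eqref{H2}, $k_2\le k(\beta)\le k_2+C\epsilon j$, and \eqref{walk} gives
\[
S(\beta)\le2k_2-\chi_{k_2}+C\epsilon j .
\]
If $k(\alpha)=k_2-l$ with $l\ge\delta j$, then $\ell\le C\epsilon(j+l)\le C\delta^2l$. Hence
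\[
S(\alpha)\ge2k_2-\chi_{k_2}+(\delta-C\delta^2)\,l>S(\beta).
\]
It follows that $k(\hat\alpha)>k_0+j+2\delta j$, and so $k-\ell\ge k_0+j+\delta j$ at $\hat\alpha$. For the index $i$ in the third statement, \eqref{size} gives $|\ip{A\xP}{e_i}|\ge1$. By \eqref{H1} and \eqref{H2}, $\|\xP\|\ge N_i^{-b}/\gamma_i>1/\gamma_{k_0+j}$. Thus $\mathbb Q_2(F)\ge\frac34$.

\emph{Step 2: change of measure.} Under $\mathbb Q_2$, the variable $\log(d\mathbb Q_2/d\mathbb Q_1)$ is a sum of $k_2-k_1\le(1+C\delta)j$ independent terms. They have bounded variance and mean $(\tau-1-\log\tau)/2\le I+\delta$. By Chebyshev's inequality, the sum is at most $(I+C\delta)j$ with probability at least $\frac34$. Therefore $\mathbb Q_1(F)\ge\frac12e^{-(I+C\delta)j}$.

\emph{Step 3: choice of the signal.} The measure $\mathbb Q_1$ is the law of the data in \eqref{model} for the random signal
\[
X=\sqrt{\tau-1}\,\sum_{i\le k_1}\xi_i'\,v_i/\gamma_i,
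\]
where $\xi'$ is an independent standard Gaussian vector. If $|\xi_i'|\le N_i$ for all $i$, then $\gamma_{k_0}\|X\|\le2\sum_iN_i^{b+1-2L}\le1$ by \eqref{H2}. Hence
\[
\mathbb Q_1(F)\le\sup_{\|x^*\|\le1/\gamma_{k_0}}\Prob(F)+e^{-2j},
\]
which proves the claim. For $k_0=1$ we have $k_1=0$ and $X=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
By Assumption \ref{ass:width}, there is $C$ such that $2id_i<d_k$ whenever $i>Ck$. Lemma \ref{lem:svd} then gives $\tilde\gamma_k\le d_k\le2Ck\tilde\gamma_k$. Put $\gamma_i=d_i$ for $i\le m$ and $\gamma_i=\min(d_m,e^{-ci^\mu})$ for $i>m$. Then $\log(1/\gamma_i)\sim ci^\mu$, uniformly in $m$.

Fix $k_0$ and $\epsilon$, and let $j\ge k_0$ be large, so that $N_i\ge\max(i,j)$. After multiplying $v_i$ by $d_i/\tilde\gamma_i$, condition \eqref{H1} holds with $b=2$. If $i'-i\ge\epsilon\min(N_i,N_{i'})$, then $i\le i'/(1+\epsilon)$ and $i'\ge\epsilon j$. In this case $\log(\gamma_i/\gamma_{i'})\ge c_\epsilon(i')^\mu$ for some $c_\epsilon>0$, while $N_i,N_{i'}\le C_\epsilon i'$. So \eqref{H2} holds as well.

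Since $\|x^*\|\le\rho$, it suffices to study $F_K=\{\|\xP\|>K\}$. For the upper bound, choose $k_0$ such that $\gamma_{k_0}\le\sigma/\rho$ for all $m$, and let $j=\lfloor(1-\epsilon)j_K\rfloor$. For large $K$ we have $\sigma/\gamma_{k_0+j}\le K$. Proposition \ref{prop:over}(i) gives $\Prob(F_K)\le\exp(-(I-C\epsilon)j_K)$.

For the lower bound, take $k_0=1$ and $j=\lceil(1+\epsilon)j_K\rceil$, so that $\sigma/\gamma_{1+j}\ge K$ and $m\ge1+2j$. We indicate the true solution by a subscript. Proposition \ref{prop:over}(ii) gives $\Prob_0(F_K)\ge\exp(-(I+C\epsilon^{1/3})j_K)$. Since $|Ax^*|\le\rho$, H\"older's inequality for the Gaussian likelihood ratio yields
\[
\Prob_0(F_K)\le\Prob_{x^*}(F_K)^{1-\epsilon}\exp\bigl(\rho^2/(2\epsilon\sigma^2)\bigr).
\]
As $\epsilon$ is arbitrary, the tail formula follows. Statement (i) is obtained by integrating the upper bound. Statement (ii) follows from $\E\|\xP-x^*\|^r\ge K^r\,\Prob(\|\xP-x^*\|>K)$.
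\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Condition \eqref{H1} holds with $b=1$ for $j\ge C_0$. If $i'-i\ge\epsilon\min(N_i,N_{i'})$, then $i'-i\ge\epsilon j$ and $N_i,N_{i'}\le(1+1/\epsilon)(i'-i)$. Since $\gamma_{i'}/\gamma_i\le2^{1-(i'-i)/l_0}$, condition \eqref{H2} holds for large $j$, uniformly in $k_0$. By Proposition \ref{prop:over}, as $j\to\infty$,
\[
\sup_m\ \sup_{\|x^*\|\le\sigma/\gamma_k}\Prob\bigl(\|\xP\|>\sigma/\gamma_{k+j}\bigr)=e^{-(I+o(1))j}\qquad\text{uniformly in }k\text{ and }\sigma .
\]
Put $a_j=\sup_k\log(\gamma_k/\gamma_{k+j})$. The choice $\sigma=\gamma_k$ shows that $\mathcal T(K)\ge e^{-(I+o(1))j}$ for all $K<e^{a_j}$. If $a_1=\infty$, then every $a_j$ is infinite, and one fixed large $j$ gives $\inf_K\mathcal T(K)>0$.

If $a_1<\infty$, subadditivity gives $a_j/j\to c^*\in(0,\infty)$. Given $\sigma\le1$, choose $k$ with $\gamma_{k+1}\le\sigma\le\gamma_k$. Then $1\le\sigma/\gamma_{k+1}$ and $\sigma/\gamma_{k+1+j}\le e^{a_{j+1}}$. Hence $\mathcal T(e^{a_{j+1}})\le e^{-(I+o(1))j}$. The two bounds together prove the claim.
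\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bias}]
The derivation of \eqref{zbound} uses only \eqref{kkt} and \eqref{H1}. Under Assumption \ref{ass:geo}, it gives for $x^*=0$ and every $\alpha>0$
\[
\alpha^{1/p}\|\hat x_\alpha(\xi)\|\le\Bigl(1+2C_0\sum_i|\xi_i|\,w_i^{1/2}\Bigr)^4 .
\]
Since $\gamma_{i+l_0}\le\gamma_i/2$, we have $\sum_iw_i^{1/2}\le Cl_0$. So all moments of the left hand side are bounded uniformly in $\alpha$ and $m$. In particular $\nu\le C$, and Assumption \ref{ass:reg} holds with $\theta=0$. Furthermore,
\[
h(1)\le\E\ip{\xi}{A\hat x_1(\xi)}\le C_0\,\E\Bigl[\|\hat x_1(\xi)\|\sum_i\gamma_i|\xi_i|\Bigr]\le C .
\]
For small $c$ and $\gamma_m/c\le\sigma/\rho\le c$, a balanced $\beta\asymp(\sigma/\rho)^p$ exists, and $h(\beta)\le C\log(\rho/\sigma)$. The assertion follows from Corollary \ref{cor:stable} with $\nu_0=\kappa$.
\end{proof}

\end{document}
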